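# Sharp conditions for the boundary uniform Bayes estimator to dominate the mle of a bounded location parameter

Claude

*Autonomous unpublished manuscript*

**Summary**

A location parameter of a symmetric unimodal density $e^{-h}$ is known to lie in $[-m,m]$, and the loss is squared error. Marchand and Perron (2009) proved, under shape conditions on $h$, that the boundary uniform Bayes estimator dominates the maximum likelihood estimator when $mh'(m)\le1$. We obtain three sharp results. **(i)** Whenever $h'$ is concave on $(0,\infty)$, dominance holds if and only if the Bayes estimator is at least as good at $\theta=0$, which determines the exact range of $m$. **(ii)** For these models the constant $1$ can be replaced by $\kappa\approx1.37$ and by nothing larger, the normal model being the only extremal one. **(iii)** With no shape condition besides unimodality, dominance holds when $m$ is at most $3/4$ of the median absolute error, and $3/4$ is best possible.

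*AMS subject classifications:* 62F10, 62F15, 62F30

*Keywords and phrases:* Bayes estimator, concave score, dominance, maximum likelihood, restricted parameter space, scale mixture of normals, unimodality.

## 1. Introduction

Let $X$ have Lebesgue density $f(x-\theta)$ with $|\theta|\le m$, where $f=e^{-h}$ and $h$ is continuous, even, and nondecreasing on $[0,\infty)$. We compare two estimators under squared error loss: the projection $\hat\theta_{\rm mle}$ of $X$ onto $[-m,m]$, and the Bayes estimator for the uniform prior on $\{-m,m\}$,
$$\hat\theta_{\rm BU}(x)=m\tanh g(m,x),\qquad g(\theta,x)=\tfrac12\{h(x+\theta)-h(x-\theta)\}.$$

For $X\sim N(\theta,1)$, Casella and Strawderman (1981) established that $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ when $m\le1$. Marchand and Perron (2001, 2005) treated multivariate normal and Student models. Marchand and Perron (2009, Theorem 2) then gave the condition $mh'(m)\le1$, for a class of models which includes all those with $h'$ concave on $(0,\infty)$. Their argument conditions on $|X|$, following Moors (1981), and requires $|\hat\theta_{\rm BU}|\le|\hat\theta_{\rm mle}|$ everywhere. Sufficient conditions for other priors and densities are due to Marchand, Ouassou, Payandeh and Perron (2008).

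Dominance can persist after the two estimators cross. For the normal model, in any dimension, Fourdrinier and Marchand (2010) found a necessary and sufficient condition using Stein's identity and sign change arguments. The normal case of our Theorem 1 is therefore theirs. We know of no exact result for other location densities.

Section 2 gives the exact condition for every model with concave $h'$ (Theorem 1), and the best constant in the Marchand–Perron condition for these models (Theorem 2). It also shows that the constant cannot be raised under their hypotheses alone. Examples follow in Section 3. Section 4 gives a sharp condition valid for all unimodal models (Theorem 3), which strictly extends the result of Marchand and Perron (2009) for scale mixtures of normals.

## 2. General theory

Let $\mathcal H$ be the class of models above for which $\psi=h'$ exists and is concave on $(0,\infty)$. Such a $\psi$ is nonnegative and not identically zero, so it is positive and nondecreasing there. We extend it to an odd function.

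Write $D(\theta)=R(\theta,\hat\theta_{\rm mle})-R(\theta,\hat\theta_{\rm BU})$ for the difference of risks, an even function of $\theta$. Since $\hat\theta_{\rm BU}$ is a posterior mean and $|\hat\theta_{\rm BU}|<m$, in every model
$$D(m)=E_m[(\hat\theta_{\rm mle}-\hat\theta_{\rm BU})^2]>0. \tag{1}$$

A change of scale preserves $\mathcal H$ and the value of $mh'(m)$, so **we take $m=1$ in all the lemmas**. For fixed $\theta\in[0,1]$, define the following functions of $r>0$:
$$a=g(\theta,r),\qquad b=g(1,r),\qquad k=\tfrac12\{h(r+\theta)+h(r-\theta)\}-h(r),$$
$$\delta_0=r\wedge1,\qquad \delta=\tanh b,\qquad w=\delta_0^2-\delta^2,\qquad s=\frac{\delta_0+\delta}2,\qquad F=\cosh a-\frac{\theta\sinh a}{s}.$$
We begin with a form of the conditional risk decomposition of Moors and of Marchand and Perron.

**Lemma 1.** *We have $D(\theta)=2\int_0^\infty wFe^{-k}f\,dr$. In particular, $D(0)=2\int_0^\infty wf\,dr$.*

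**Proof.** The difference of losses is $(\hat\theta_{\rm mle}-\hat\theta_{\rm BU})(\hat\theta_{\rm mle}+\hat\theta_{\rm BU}-2\theta)$. Add the contributions of $x=r$ and $x=-r$, using $f(r\mp\theta)=f(r)e^{-k\pm a}$. ∎

When two points $r_1<r_2$ are given, a subscript $i$ denotes evaluation at $r_i$.

**Lemma 2.** *Let $h\in\mathcal H$ and $0<\theta<1$.*

*(a) On $(0,\infty)^2$, $g$ is positive, and is nondecreasing and concave in each variable. Hence $\theta b\le a\le b$. Also, $k$ is nonincreasing.*

*(b) The function $b(r)/(r\sqrt{2-r})$ is nondecreasing on $(0,1]$.*

*(c) For $0<r_1<r_2$, put $\vartheta=a_1/b_1$ and $B=a_2/\vartheta$. Then $B-b_2\le\frac12(1-\vartheta)(B-b_1)$.*

**Proof.** See Appendix.

By part (a), $\delta$ is concave. So there is an $r_0\in[0,1)$ with $\delta(r_0)=r_0$, such that $w\le0$ on $(0,r_0]$ and $w>0$ on $(r_0,\infty)$. The earlier theory covers the case $r_0=0$. The next two lemmas deal with large and small $r_0$ respectively.

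**Lemma 3.** *Let $h\in\mathcal H$, $0<\theta<1$ and $r_0\ge3/5$. Then $F(r)\le F(r_0)$ for $r<r_0$, and $F(r)\ge F(r_0)$ for $r>r_0$.*

**Proof.** See Appendix.

**Lemma 4.** *Let $h\in\mathcal H$ and $r_0\le3/5$. Then $\int_0^\infty(w_+-2w_-)f\,dr>0$, where $w_\pm$ are the positive and negative parts of $w$.*

**Proof.** See Appendix.

We will repeatedly use the elementary sign change inequality
$$\int_0^\infty uM\,dr\ge M(c)\int_0^\infty u\,dr, \tag{2}$$
valid when $u\le0$ on $(0,c)$, $u\ge0$ on $(c,\infty)$, and $M$ is nondecreasing.

**Theorem 1.** *Let $h\in\mathcal H$ and $m>0$. Then $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ on $[-m,m]$ if and only if $D(0)\ge0$. Equivalently, dominance holds if and only if $m\le m^*$, where $m^*$ is the unique solution of*
$$E_0[\tanh^2g(m,X)]=E_0[(X^2/m^2)\wedge1]. \tag{3}$$

**Proof.** Necessity is clear. Suppose $D(0)\ge0$ and rescale so that $m=1$. By (1), it suffices to show that $D(\theta)\ge0$ for $0<\theta<1$. Put
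$$W=\cosh a-\frac{\theta\sinh a}{\delta}=(1-\theta)\cosh a+\theta\,\frac{\sinh(b-a)}{\sinh b}.$$
Since $s-\delta$ has the sign of $w$, we have $wF\ge wW$ and, if $r_0>0$, $F(r_0)=W(r_0)$. Since $0\le\sinh(b-a)/\sinh b\le(b-a)/b\le1-\theta$, we also have
$$(1-\theta)\cosh a\le W\le2(1-\theta)\cosh a. \tag{4}$$

If $r_0\ge3/5$, then Lemmas 1 and 3, and (2) with $M=e^{-k}$, give
$$D(\theta)\ge2W(r_0)\int_0^\infty we^{-k}f\,dr\ge W(r_0)e^{-k(r_0)}D(0)\ge0.$$
If $r_0\le3/5$, then Lemma 1 and (4) give
$$D(\theta)\ge2(1-\theta)\int_0^\infty(w_+-2w_-)\,e^{-k}\cosh(a)\,f\,dr.$$
This is positive by Lemma 4 and (2), because $e^{-k}\cosh a$ is nondecreasing.

Finally, $D(0)/m^2$ is the right side of (3) minus the left side, and both sides are continuous in $m$. The right side decreases strictly from $1$ to $0$. The left side is positive, nondecreasing by Lemma 2(a), and tends to $0$ as $m\to0$. This gives the last assertion. ∎

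Let $\kappa$ be the square of $m^*$ for the standard normal model. Thus, with $Z\sim N(0,1)$,
$$E[\operatorname{sech}^2(\sqrt\kappa\,Z)]=E[(1-Z^2/\kappa)_+],$$
and numerically $\kappa\approx1.37$. We compare a general model with those having the affine scores $\psi_t(r)=\kappa(1-t+tr)$, $0\le t\le1$. For these, the unnormalized density and the function $w$ are
$$f_t(r)=e^{-\kappa(r-1)-\kappa t(r-1)^2/2},\qquad 
w_t(r)=\begin{cases}r^2-\tanh^2(\kappa r),&r\le1,\\ \operatorname{sech}^2\psi_t(r),&r>1.\end{cases}$$

**Lemma 5.** *We have $1<\kappa<1.4$. Moreover, $\Delta(t)=\int_0^\infty w_tf_t\,dr$ is strictly decreasing on $[0,1]$, with $\Delta(1)=0$.*

**Proof.** See Appendix.

**Theorem 2.** *If $h\in\mathcal H$ and $mh'(m)\le\kappa$, then $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$. More precisely, $m^*h'(m^*)\ge\kappa$, with equality if and only if the model is normal.*

**Proof.** The function $mh'(m)$ increases continuously from $0$ to $\infty$. By Theorem 1 and scaling, it suffices to take $m=1$ and $\psi(1)=\kappa$, and to show that $D(0)>0$ for nonnormal models.

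A supporting line of $\psi$ at $1$ has nonnegative slope and intercept, so $\psi\le\psi_t$ for some $t\in[0,1]$. Hence $f/f_t$ is nondecreasing. Since $b(r)=\frac12\int_{|r-1|}^{r+1}\psi$, we also have $w\ge w_t$. The function $w_t$ changes sign once, from negative to positive, so (2) yields a constant $C>0$ such that
$$\int_0^\infty wf\,dr\ge\int_0^\infty w_tf\,dr\ge C\Delta(t)\ge0.$$
If $t<1$, the last inequality is strict. If $t=1$, the first is strict unless $\psi(r)\equiv\kappa r$, which is the normal case. ∎

**Remark 1.** *The constant $1$ cannot be raised over the whole class considered by Marchand and Perron (2009).* For $m=1$, that class contains every increasing convex $h$ for which $\phi(y)=h(y)-\log y$ satisfies $\phi'(x+y)+\phi'(x-y)<2\phi'(x)$ whenever $0<y<x<1$.

For $\epsilon,\eta>0$, take $h(y)=\epsilon y-\log(2+\eta-y)+\text{const}$ on $[0,2]$, continued by its tangent line. The condition on $\phi$ holds because $2+\eta-x>x$, and $h'(1)<1+\epsilon$. As $\eta\to0$, the density tends to a multiple of $e^{-\epsilon|y|}(2-|y|)_+$. Also $\delta(r)\to\tanh(\epsilon r+\operatorname{artanh}r)>r$ on $(0,1)$, and $\delta(r)\to1$ on $(1,2)$. Thus $D(0)<0$ for small $\eta$.

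## 3. Dominance examples

**Example 1.** *(Exponential power)* For $h'(y)=y^{\beta-1}/\sigma^\beta$ with $1\le\beta\le2$, Theorem 2 enlarges the known range $m\le\sigma$ to $m\le\kappa^{1/\beta}\sigma$. Equation (3) gives the exact range.

**Example 2.** *(Logistic type)* The scores $h'(y)=\{\beta-\alpha+(\beta+\alpha)\tanh(y/2\sigma)\}/2\sigma$, with $\beta\ge\alpha>0$, are concave. Both theorems therefore apply, in particular to the logistic and hyperbolic secant models. They apply equally to Huber's score $h'(y)=y\wedge c$.

The table gives the largest $m$ allowed by each condition. The entries are rounded numerical roots, and they are not used in any proof.

| $f(y)$ proportional to | $mh'(m)\le1$ | Theorem 2 | Exact value $m^*$ |
|---|---|---|---|
| $e^{-y^2/2}$ | 1 | 1.17 | 1.17 |
| $e^{-\lvert y\rvert}$ | 1 | 1.37 | 1.47 |
| $\operatorname{sech}^2(y/2)$ | 1.54 | 1.87 | 1.98 |

## 4. General unimodal distributions

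We now drop the assumption $h\in\mathcal H$. Let $G(x)=P(|X-\theta|\le x)$, and let $M_f=G^{-1}(1/2)$ be the median absolute error.

**Theorem 3.** *(a) For every model of Section 1 and all $|\theta|\le m$,*
$$D(\theta)\ge m^2\{1-2G(4m/3)\}.$$
*Consequently, $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ whenever $m\le\frac34M_f$.*

*(b) For every $\gamma>3/4$, there are a scale mixture of two normals and an $m\le\gamma M_f$ for which dominance fails.*

**Proof.** (a) By (1), only the inequality needs proof. Take $m=1$ and $0\le\theta\le1$. The plan is to bound the risk of $\hat\theta_{\rm BU}$ by a functional that is linear in $f$, and then to check uniform densities.

*Linearization.* For $r>0$, write $p_t=f(r-t)$, and put
$$d_1=p_1-p_\theta,\qquad d_2=p_\theta-p_{-\theta},\qquad d_3=p_{-\theta}-p_{-1},\qquad c=(1+\theta)/2.$$
Then $d_2,d_3\ge0$, while $d_1\le0$ for $r\le c$ and $d_1\ge0$ for $r\ge c$. We have $\delta(p_1+p_{-1})=d_1+d_2+d_3$ and $p_\theta+p_{-\theta}=p_1+p_{-1}-d_1+d_3$. Therefore
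$$\begin{aligned}R(\theta,\hat\theta_{\rm BU})-\theta^2&=\int_0^\infty\{\delta^2(p_\theta+p_{-\theta})-2\theta\delta d_2\}\,dr\\&=\int_0^\infty\{\delta(1-\delta)d_1+(1-2\theta)\delta d_2+\delta(1+\delta)d_3\}\,dr.\end{aligned} \tag{5}$$
Note that $(1-\delta)d_1\le2p_{-1}$, that $\int_0^\infty d_2=G(\theta)$, and that $2\int_0^\infty d_3=G(1)-G(\theta)$.

Suppose $\theta\le3/4$. Bound the first term in (5) by $0$ on $(0,c)$, by $2p_{-1}$ on $(c,4/3)$, and by $d_1/4$ beyond. Then (5) is at most
$$U=2\int_c^{4/3}f(r+1)\,dr+\tfrac18\{G(\tfrac43-\theta)-G(\tfrac13)\}+\{G(1)-(2\theta\wedge1)G(\theta)\}. \tag{6}$$

Suppose $\theta>3/4$. The first two terms in (5) are nonpositive for $r\le c$. For $r>c$ we have $p_{-1}\le p_{-\theta}\le A:=f(3/2)$, so their sum is at most
$$\{(d_1\wedge2A)-d_2/2\}_+\le d_1\wedge(5A-p_\theta)_+=(p_1\wedge5A)-(p_\theta\wedge5A).$$
The integral of the last expression over $(c,\infty)$ is $\int_{c-1}^{c-\theta}(f\wedge5A)\le5A(1-\theta)$. So (5) is at most
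$$U=5(1-\theta)f(3/2)+G(1)-G(\theta). \tag{7}$$

The risk of $\hat\theta_{\rm mle}$ is $R_0=\frac12\{T(1-\theta)+T(1+\theta)\}$, where $T(x)=\int_0^x2y\{1-G(y)\}\,dy$. It remains to prove
$$R_0-\theta^2-U\ge1-2G(4/3). \tag{8}$$
Both sides are affine in $f$. By Khintchine's representation (Feller, 1971, Section V.9), a symmetric unimodal density is a mixture of uniform densities on intervals $(-\alpha,\alpha)$. So it suffices to check (8) for these.

*Case $\alpha\ge4/3$.* From $G(y)\le y/\alpha$ we get $T(x)\ge x^2-2x^3/(3\alpha)$, and hence $R_0-\theta^2\ge1-(2+6\theta^2)/(3\alpha)$. The right side of (8) is $1-8/(3\alpha)$, so we need $\alpha U\le2(1-\theta^2)$. For (6),
$$\alpha U\le\tfrac{47}{24}-\tfrac58\theta-\theta(2\theta\wedge1)\le2-2\theta^2.$$
For (7), $\alpha U\le\frac72(1-\theta)\le2(1-\theta^2)$.

*Case $\alpha<4/3$.* We need $U\le1-\theta^2+R_0$. Since $G(\theta)\ge\theta G(1)$, expression (7) is at most $1-\theta$. In (6), the first term vanishes and the third is at most $1-\theta^2$. The second is at most $\frac18(1-\frac1{3\alpha})_+\le\frac12T(\frac12)\le R_0$. This proves (8).

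(b) Take $m=1$ and fix $x_0\in(1/\gamma,4/3)$. Let a subscript $\sigma$ refer to the $N(0,\sigma^2)$ model, and put $q=2/(\sigma\sqrt{2\pi})$. As $\sigma\to\infty$, $G_\sigma(y)=qy+O(\sigma^{-3})$ uniformly on $[0,2]$. At $\theta=1$, the risk of $\hat\theta_{\rm mle}$ is thus $2-8q/3+O(\sigma^{-3})$, and that of $\tanh(X/\sigma^2)$ is $1+O(\sigma^{-2})$. So $D_\sigma(1)=1-8q/3+O(\sigma^{-2})$.

For large $\sigma$, choose $p\in(0,1/2)$ with $p+(1-p)G_\sigma(x_0)=1/2$. The mixture $pN(0,\epsilon^2)+(1-p)N(0,\sigma^2)$ then has $M_f>x_0>1/\gamma$. As $\epsilon\to0$, its estimator $\hat\theta_{\rm BU}(x)$ tends to $\tanh(x/\sigma^2)$, locally uniformly off $\{-1,1\}$. Hence, for $|\theta|<1$,
$$D(\theta)\to-p\{\theta-\tanh(\theta/\sigma^2)\}^2+(1-p)D_\sigma(\theta).$$
As $\theta\uparrow1$, this limit tends to $2(1-p)q(x_0-4/3)+O(\sigma^{-2})$, which is negative for large $\sigma$. ∎

**Corollary 1.** *If $X\mid V\sim N(\theta,V^{-1})$ and $E[V^{1/2}]\le1/(2m)$, then $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$.*

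**Proof.** By Jensen's inequality, $G(4m/3)=2E[\Phi(4mV^{1/2}/3)]-1\le2\Phi(2/3)-1<1/2$. ∎

Corollary 3 of Marchand and Perron (2009) requires $V^{1/2}\le1/(2m)$ with probability one.

**Example 3.** Exponential power densities with $\beta<1$ fall outside Theorem 2 of Marchand and Perron (2009) for every $m$, but Theorem 3 applies to them. For $\beta=1/2$, it gives dominance when $m\le0.52\sigma$.

**Remark 2.** The mixtures in part (b) have $D(0)>0$, so Theorem 1 does not extend to all unimodal models. Student models, and exponential power models with $\beta>2$, lie outside $\mathcal H$, and we have not determined their exact thresholds. For them the earlier conditions can give more than Theorem 3.

## 5. Appendix

### 5.1. Proof of Lemma 2

**Part (a).** For $c>0$, the increment
$$\psi(y+c)-\psi(y-c)\quad\text{is nonnegative, even in }y,\text{ and nonincreasing in }|y|. \tag{9}$$
For $y\ge c$ this is the concavity of $\psi$ on $[0,\infty)$. For $0\le y\le c$ the increment equals $\psi(c+y)+\psi(c-y)$, and concavity applies again.

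Taking $c=\theta$ shows that $g(\theta,\cdot)$ is nondecreasing and concave, and the identity $g(\theta,r)=g(r,\theta)$ handles the other variable. Positivity follows from $\psi>0$, and $\theta b\le a\le b$ follows from $g(0,r)=0$. Finally, (9) with $c=\theta/2$ gives
$$2k'(r)=\{\psi(r+\theta)-\psi(r)\}-\{\psi(r)-\psi(r-\theta)\}\le0.$$

**Part (b).** For $0<r<1$, put $\ell=4r(1-r)/(4-3r)$ and $K=2r-\ell=r(4-2r)/(4-3r)$. In $2b(r)=\int_{1-r}^{1+r}\psi$, use $\psi(y)\le y\psi(1-r)/(1-r)$ on the initial segment of length $\ell$, and $\psi(y)\le\psi(1+r)$ on the rest. This gives
$$2b(r)\le\frac{4r(1-r)(4-r)}{(4-3r)^2}\,\psi(1-r)+K\psi(1+r)\le K\{\psi(1-r)+\psi(1+r)\}=2Kb'(r),$$
because $(4-2r)(4-3r)-4(1-r)(4-r)=2r^2$. The result follows, since $1/K$ is the logarithmic derivative of $r\sqrt{2-r}$.

**Part (c).** Put $e=b-a$, $c=(1+\theta)/2$ and $J(y)=\psi(y-\theta)-\psi(y-1)\ge0$. Then $2e'(r)=J(r)+J(-r)$ almost everywhere. We claim that
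$$J(r)\ge(e_1/a_1)\,a'(r)\quad\text{for almost all }r>r_1.$$

First let $r\le c$. By (9), $J$ is nondecreasing on $(-\infty,c]$, so $2e_1=\int_{-r_1}^{r_1}J\le2r_1J(r)$. Concavity gives $a'(r)\le a_1/r_1$, and the claim follows.

Now let $r>c$, and let $\gamma$ be the left derivative of $\psi$ at $r-\theta$. Then $\psi(y)-\gamma y$ is nondecreasing on $[\theta-r,r-\theta]$, which contains $r-1$, and is nonincreasing on $[r-\theta,\infty)$. Hence $J(r)\ge(1-\theta)\gamma$ and $a'(r)\le\theta\gamma$. The claim follows because $e_1/a_1\le(1-\theta)/\theta$.

Integrating the claim gives $e_2-e_1\ge e_1(a_2-a_1)/(2a_1)=\frac12(1-\vartheta)(B-b_1)$. Substituting $e_1=(1-\vartheta)b_1$ and $e_2=b_2-\vartheta B$ yields (c). ∎

### 5.2. Proof of Lemma 3

Let $0<r_1<r_2$, with one of the two points equal to $r_0$. We must show that $F_2\ge F_1$. Note that $b_2\ge\operatorname{artanh}(3/5)=\log2$.

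Take $\vartheta\in[\theta,1]$ and $B\ge b_1$ as in Lemma 2(c). The function
$$x\mapsto\cosh a_2-\cosh a_1-x\Big(\frac{\sinh a_2}{s_2}-\frac{\sinh a_1}{s_1}\Big)$$
is affine, is nonnegative at $0$, and equals $F_2-F_1$ at $\theta$. It therefore suffices to show that its value $\Gamma$ at $\vartheta$ is nonnegative.

Define $N(x)=\cosh\vartheta x-\vartheta\sinh(\vartheta x)\coth x$. Then
$$\begin{aligned}N'(x)&=\frac{\vartheta(1-\vartheta^2)\cosh x}{\sinh^2x}\int_0^x\sinh(\vartheta y)\sinh y\,dy\\&\ge\vartheta^2(1-\vartheta^2)\frac{\cosh x\,(x\cosh x-\sinh x)}{\sinh^2x}\ge\vartheta^2(1-\vartheta^2)\frac x3 .\end{aligned}$$
The last step is the inequality $u(2+\cosh u)\ge3\sinh u$ with $u=2x$, which is clear from the power series.

Put $v=(\delta_0-\delta)/(\delta_0+\delta)$, so that $1/s=(1-v)\coth b$ and $v_1\le0\le v_2$. Since $a_1=\vartheta b_1$ and $a_2=\vartheta B$,
$$\Gamma=N(B)-N(b_1)-\vartheta v_1\sinh(\vartheta b_1)\coth b_1-\vartheta^2L,\qquad L=\frac{\sinh\vartheta B}{\vartheta}\Big(\frac1{s_2}-\coth B\Big).$$
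As $\sinh(\vartheta x)\coth x\ge\vartheta$, we obtain
$$\Gamma/\vartheta^2\ge H-v_1-L,\qquad H=\tfrac16(1-\vartheta^2)(B^2-b_1^2). \tag{10}$$
If $B\le b_2$, then $L\le0$ and we are done. Assume from now on that $B>b_2$.

**Case 1: $r_2>1$.** Here $r_1=r_0$, so $b_1\ge\log2$, and $1/s_2=1+e^{-2b_2}$. Let $y=B-b_1$. We use in turn $\coth B\ge1+2e^{-2B}$ with Lemma 2(c), the convexity of the exponential, and $1-2e^{-y}\le y/2$:
$$\frac1{s_2}-\coth B\le e^{-2B}(e^{(1-\vartheta)y}-2)\le(1-\vartheta)e^{-2B}(e^y-2)\le(1-\vartheta)\frac y2e^{-B-b_1}.$$
Since $\sinh(\vartheta B)/\vartheta\le e^B/2$, it follows that $L\le(1-\vartheta)y/8$. On the other hand, $H\ge(1-\vartheta)yb_1/3\ge(1-\vartheta)y/8$. So $\Gamma\ge0$.

**Case 2: $r_2\le1$.** Put $\mu=B/b_2>1$, $\tau=b_1/B$ and $p=(1-\vartheta)(1-\tau)\le1$. Lemma 2(c) reads $p\ge2(\mu-1)/\mu$. In particular $\mu\le2$, and
$$(1-\vartheta^2)(1-\tau^2)\ge p(2-p)\ge4(\mu-1)/\mu^2.$$
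Thus $H\ge\frac23b_2^2(\mu-1)$. Also,
$$L=\frac{\sinh\vartheta B}{\vartheta\sinh B}\cdot\frac{\sinh\{(\mu-1)b_2\}}{\sinh b_2}-v_2\frac{\sinh\vartheta B}{\vartheta}\coth b_2\le\mu-1-v_2.$$
Let $\lambda=(b_1/r_1)/(b_2/r_2)$. Concavity of $a$ gives $a_2/a_1\le r_2/r_1$, that is, $\mu\le\lambda$. By (10), and since $v_2-v_1\ge0$, it suffices to prove
$$\frac{v_2-v_1}{\lambda-1}+\frac23b_2^2\ge1. \tag{11}$$

Define $\xi$ by $1-\xi=(b_1\coth b_1)/(b_2\coth b_2)$. Then $(\delta_1/r_1)/(\delta_2/r_2)=\lambda/(1-\xi)$, and one of the ratios $\delta_i/r_i$ equals $1$. Therefore
$$v_2-v_1=\frac{\lambda-1+\xi}{\lambda+1-\xi}\ge\frac{\lambda-1+\xi}{\lambda+1}.$$
The function $x\coth x$ is convex and equals $1$ at $0$. Since $b_2\ge\log2$, this gives
$$\xi\ge\Big(1-\frac{\tanh b_2}{b_2}\Big)\Big(1-\frac{b_1}{b_2}\Big)\ge\frac2{15}\Big(1-\frac{b_1}{b_2}\Big).$$

Let $Q=(2-r_2)/r_2\ge1$. Lemma 2(b) gives $\lambda^2\le(2-r_1)/(2-r_2)$, or equivalently $r_1/r_2\le1-Q(\lambda^2-1)$. Hence
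$$1-b_1/b_2=1-\lambda r_1/r_2\ge(\lambda-1)\{Q\lambda(\lambda+1)-1\}.$$
Combining the last three displays, and using $13/x+2x\ge10$ for $x>0$,
$$\frac{v_2-v_1}{\lambda-1}\ge\frac1{15}\Big(\frac{13}{\lambda+1}+2Q\lambda\Big)\ge\frac1{15}\Big(\frac{13}{\lambda+1}+2(\lambda+1)+2Q-4\Big)\ge\frac4{15}+\frac4{15r_2}.$$

Next, Lemma 2(b) and $r_2\ge r_0\ge3/5$ give
$$\frac{b_2^2}{r_2^2(2-r_2)}\ge\frac{\operatorname{artanh}^2r_0}{r_0^2(2-r_0)}\ge\frac{(\log2)^2}{0.504}>0.95.$$
On $[0.6,1]$ we have $r^2(2-r)-(1.24r-0.24)=(1-r)(r-0.6)(r-0.4)\ge0$. So $\frac23b_2^2\ge0.78r_2-0.152$. The left side of (11) is therefore at least
$$\frac4{15}+\frac4{15r_2}+0.78r_2-0.152\ge\frac4{15}+2\sqrt{0.208}-0.152>1.\qquad∎$$

### 5.3. Proof of Lemma 4

Since $r_0\le0.6$, we have $b(0.6)\le\log2$. Lemma 2 then gives
$$b(r)^2\le0.954\,r^2(2-r)\ \text{ for } r\le0.6,\qquad b(r)\le1.156\,r\ \text{ for } r\ge0.6.$$
In particular $\psi(1)=\lim_{r\to0}b(r)/r<1.4$, and so $\psi(r)\le1.4\max(1,r)$.

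Let $f_*(r)=e^{1.4(1-r)}$ for $r\le1$, and $f_*(r)=e^{0.7(1-r^2)}$ for $r>1$. Then $f/f_*$ is nondecreasing, so by (2) it suffices to prove the lemma with $f_*$ in place of $f$. We treat three intervals.

*On $(0,0.6]$.* The function $\operatorname{artanh}^2x-x^2$ is increasing and is at least $\frac23x^4$. So $\delta^2-r^2\le b^2-r^2-\frac23r^4$ wherever $\delta\ge r$. Hence
$$w_-\le r^2(0.908-0.954r-\tfrac23r^2),$$
the right side being positive on the whole interval. By convexity, $f_*\le4.06-3.84r$ there. Integrating the product of these two polynomials gives $\int w_-f_*<0.062$.

*On $[0.6,1]$.* Write $r=0.6+y$. Concavity of $b$ gives $b\le(r/0.6)\log2\le\log2+1.156y$. The function $\tanh^2$ is concave on $[\log2,\infty)$, with value $0.36$ and slope $0.768$ at $\log2$. So $\delta^2\le0.36+0.888y$, and
$$\int_{0.6}^1wf_*\ge\int_0^{0.4}(0.312y+y^2)\{1+1.4(0.4-y)\}\,dy>0.053.$$

*On $[1,\infty)$.* Write $r=1+y$. Since $e^{2x}\operatorname{sech}^2x$ increases, $w\ge\operatorname{sech}^2(1.156r)\ge0.32e^{-2.32y}$. Hence
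$$\int_1^\infty wf_*\ge0.32\int_0^\infty e^{-3.72y}(1-0.7y^2)\,dy>0.077.$$

The result follows from $0.053+0.077>2(0.062)$. ∎

### 5.4. Proof of Lemma 5

For the standard normal model with $m=1$, we have $w>0$. So $\kappa>1$.

For the upper bound, let $c^2=1.4$ and let $\varphi$ be the standard normal density. Then
$$E[(1-Z^2/c^2)_+]=(1-c^{-2})(2\Phi(c)-1)+2\varphi(c)/c>0.552.$$
Both $\operatorname{sech}$ and $\varphi$ have positive Fourier transforms, and hence so does $\operatorname{sech}^2(cz)\varphi(z)$. By Poisson summation, its integral is at most its Riemann sum with step $(\log2)/c$:
$$\begin{aligned}E[\operatorname{sech}^2cZ]&\le\frac{\log2}{\sqrt{2.8\pi}}\sum_{n\in\mathbb Z}\frac{4e^{-(n\log2)^2/2.8}}{(2^n+2^{-n})^2}\\&<0.234\{1+2(0.540+0.112+0.013+0.002)\}<0.547,\end{aligned}$$
where $0.002$ bounds the sum over $n\ge4$. So $D(0)<0$ at $m=c$, and $\kappa<1.4$.

The identity $\Delta(1)=0$ is the definition of $\kappa$, after rescaling. Put $S(x)=\operatorname{sech}^2x\tanh x$. Differentiating under the integral and discarding nonnegative terms gives $-\Delta'(t)/\kappa\ge I_1-I_2$, where
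$$I_1=2\int_0^\infty yS(\kappa(1+ty))f_t(1+y)\,dy,\qquad I_2=\frac12\int_0^1(\tanh^2\kappa r-r^2)_+(1-r)^2f_t(r)\,dr.$$

*Lower bound for $I_1$.* The function $S$ decreases on $[1,\infty)$, while $e^{2x}S(x)$ increases, and $S(1.4)>0.19$. Using $1<\kappa<1.4$, and then Jensen's inequality for the density proportional to $ye^{-4.2y}$,
$$I_1\ge0.38\int_0^\infty ye^{-4.2y}\,e^{2.8(1-t)y-0.7y^2}dy\ge\frac{0.38}{4.2^2}\,e^{4(1-t)/3-5/21}>0.0169\,e^{4(1-t)/3}.$$

*Upper bound for $I_2$.* Differentiating the partial fraction expansion of $\coth$ gives $\coth^2x\ge x^{-2}+2/3$. Hence
$$\tanh^2\kappa r-r^2\le r^2\,\frac{0.96-1.3r^2}{1+1.3r^2}\le0.96\,r^2(1-r^2)^2.$$
The second inequality holds because $(1-x)^2(1+1.3x)-(1-1.35x)=x(0.65-1.6x+1.3x^2)\ge0$ for $x\ge0$. On $[0,1]$ we also have
$$f_t(r)\le e^{0.7(1-t)}e^{0.7(1-r^2)}\le2.02\,e^{0.7(1-t)}(1-r^2/2).$$
Finally,
$$\int_0^1r^2(1-r)^2(1-r^2)^2(1-r^2/2)\,dr=\frac1{30}-\frac1{42}+\frac1{126}-\frac1{990}<0.0165.$$
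Therefore $I_2<0.016\,e^{0.7(1-t)}<I_1$, and $\Delta'(t)<0$ on $[0,1]$. ∎
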